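# On the Overwriting Scaling Laws in Mamba: A Theoretical Study of Depth and State

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Recall (AR) asks a model to retrieve the value that its context binds to a key. Often a key is bound many times, and only the last binding counts. Koren et al. studied AR in a simplified, decay-free Mamba. They found that depth $\Lambda$ and state size $N$ act through the product $\Lambda N$, and observed that a second layer helps with repeated keys. This paper asks how many overwrites a given depth can handle, and at what cost in state. For $N_f$ keys, each written at most $N_k$ times with one of $V_v$ values, we show that depth acts exponentially. (1) The least depth for perfect recall lies between $\log_9N_k$ and $\lceil\log_9N_k\rceil+3$, and no width or precision lowers it. (2) From a few layers above this threshold up to depth $\log_3N_k$, the least number of real state entries is $N_fN_k\log V_v/3^\Lambda$, up to one logarithmic factor. This lower bound restricts the range of the output logits, but not the weights or the state. (3) Over part of this range, a single head attains the same law up to polylogarithmic factors.

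## 1 Introduction

Recurrent models such as Mamba [1] compress their context into a fixed-size state, and recall tasks measure what survives [2]. Koren et al. [3] showed that a Mamba without decay, gating or nonlinearities performs recall as a hash table. Its memory requirement is of order $N_f\log V$, and in their experiments $\Lambda$ layers behave like one layer with state size $\Lambda N$.

A hash table also supports updates. In an experiment with repeated keys [3, App. I.2], one layer only guesses among the $N_k$ stored values, while deeper models do better. The explanation offered there is that one layer reads the old value and the next writes a correction. This raises a quantitative question: **how much overwriting does each layer buy?**

We find that no fixed depth is enough. Each layer multiplies the number of admissible writes by nine, and past the threshold each layer divides the required state by three.

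**Our main contributions** are as follows. (1) We determine the depth needed for overwriting up to an additive constant. (2) We determine the trade-off between depth and state up to one logarithm, for arbitrary real weights. (3) We give explicit circuits for both laws, including single-head circuits in the exact architecture of [3].

**Paper roadmap.** Sec. 3 builds the circuits and Sec. 4 derives the scaling laws. Full proofs are in the appendices. Let $\mathcal I=N_fN_k\log_2V_v$ be the number of bits in the whole history of writes. The results form the following ladder:

1. Perfect recall is achievable with $\lceil\log_9N_k\rceil+3$ single-head layers (Thm. 3.1).
2. Perfect recall *requires* $N_k\le(3^\Lambda-1)^2/2$ (Thm. 4.2; mean-case version in Rem. 4.3).
3. Above the threshold, $O(\mathcal I/3^\Lambda)$ state entries suffice (Thm. 3.2; one head in Thm. 4.6).
4. With bounded logits, $\Omega\big(\mathcal I/(3^\Lambda\log\mathcal I)\big)$ entries are *required*, even for success probability $3/4$ (Thm. 4.4).

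## 2 Background & Related Work

**Recall with overwriting.** There are $V_k\ge N_f$ key tokens and $V_v\ge2$ value tokens, and $N_k\ge2$. A *valid prompt* is a list of key–value facts followed by a query. It uses at most $N_f$ keys, each in at most $N_k$ facts, and the query is one of these keys. The target is the last value written to the queried key. Values may recur:

$$\texttt{A 2 B 9 A 6 B 3 A 2 B 7 A}\quad\longrightarrow\quad\texttt{2}$$

A model is *perfect* if the target has the strictly largest logit on every valid prompt. It answers *with margin* if the target logit exceeds all others by at least 1. It has *$b$-bit logits*, for $b\ge0$, if all logits on valid prompts lie in $[-2^b,2^b]$.

**Simplified Mamba.** Tokens are embedded by a matrix $E$ and pass through $\Lambda$ residual layers. The logits are $E^\top$ times the last residual vector. In a layer with inputs $x_t\in\mathbb R^D$, each head updates

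$$h_t=h_{t-1}+U_tB_t^\top$$

and adds $P_{\rm out}h_tC_t$ to the residual stream. The vectors $U_t,B_t,C_t$ are linear functions of $x_{t-w+1},\dots,x_t$, where $w$ is the convolution width. States and inputs are zero before the first token. We write $S$ for the total number of entries of the matrices $h_t$, over all heads and layers.

This class contains the multi-layer model of [3, Alg. 3] and stacks of the multi-head layers of [3, Alg. 4]. Conversely, any one-head model with $w=2$ and $B_t\in\mathbb R^N$ is an instance of [3, Alg. 3] with $\mathrm{expand}=2$ and $2\Lambda ND$ state entries. To see this, let the convolution output $(x_{t-1},x_t)$ and absorb the map defining $U_t$ into $P_{\rm out}$.

Our circuits use $w=2$. Our lower bounds allow any $w$ but assume $N_f\ge\Lambda w$, so that other keys can push a fact out of the convolutions' reach. Some such assumption is needed: with one key, the answer is the token just before the query.

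**Overwriting.** The weakness of additive memories under updates motivated the delta rule [4], and is also examined in [5]. The one-bit version of our task is flip-flop language modeling [6], which SSMs with forget gates solve at constant depth [7]. Huang et al. [8] also use input-dependent decay to retrieve the latest occurrence of a token.

**Depth.** Stacked linear recurrences are related to iterated integrals [9] and to Lie algebra extensions [10]. Heo et al. [10] simulate any word problem of length $T$ with $\lfloor\log_2T\rfloor+1$ abelian layers, a smooth output map and exponentially large state. Arda et al. [11] prove width-independent obstructions to content addressing at fixed depth. Zubić et al. [12] prove a finite-precision depth hierarchy for function composition. To our knowledge, neither the optimal depth nor the depth–state trade-off for overwriting was known.

**Tools.** Our depth bound adapts the sensitivity argument of Nisan and Szegedy [13]. Peaked polynomials of square-root degree come from [14, 15]. The principle that a reversible machine which reports its last input must retain all earlier inputs is due to Nayak [16] and the work he builds on. That principle counts bits. To apply it to real states, we bound how many bits a depth-$\Lambda$ model can read from one entry.

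## 3 Mamba Circuits for Overwriting

We first give a circuit that minimizes depth, and then one that minimizes state. Throughout, $v_1,\dots,v_r$ are the values written to the queried key, and $\ell=\lceil\log_2V_v\rceil$.

**Theorem 3.1 (Perfect non-compressive overwriting circuit).** *There is a perfect single-head model with $\lceil\log_9N_k\rceil+3$ layers.*

**Proof sketch.** (Full proof in App. A.2.) The first layer counts the occurrences of each key. Each later layer triples the degree of the available polynomials in this count. The last layer weights $v_j$ by a polynomial of degree $O(\sqrt{N_k})$ in $r-j$, whose value at 0 exceeds the sum of all stale weights. ∎

**Theorem 3.2 (Efficient compressive overwriting circuit).** *Let $\log_9N_k+6\le\Lambda\le\log_3N_k$ and $0<\delta<1$. There is a multi-head model with a random key embedding and*

$$S=O\!\left(\frac{\mathcal I}{\delta\,3^\Lambda}+\Lambda\right)$$

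*that answers each valid prompt with margin, with probability at least $1-\delta$. It has $O(3^\Lambda\log\mathcal I)$-bit logits. If $V_k=N_f$, a deterministic model with $S=O(\mathcal I/3^\Lambda+\Lambda)$ answers every valid prompt with margin, and its logits lie in $[-8\ell,8\ell]$.*

**Proof sketch.** (Full proof in App. A.3.) Repeated cubing produces an exponential decay in the count, with a horizon of about $N_k/3^\Lambda$ writes. Storing that many moments per key separates the last write from the others within the horizon. ∎

**Remark 3.3 (Distinct values).** The experiment in [3] pairs each occurrence of a key with a different value. When a key's values are all distinct, two layers suffice for every $N_k$, by giving $v_j$ the weight $2j$ (App. A.2). The depth barrier appears when values can recur, since stale writes then add up.

## 4 Mamba Overwriting Scaling Laws

We now show that these circuits are close to optimal. Both lower bounds rest on one structural fact. Put

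$$d_l=(3^l-1)/2,\qquad d=d_\Lambda,\qquad W=\Lambda(w-1).$$

Fix a token string $\sigma$ of length at least $W$, and call any string ending in $\sigma$ a *round*. Give each state entry of layer $l$ the weight $2d_{l-1}+1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^S$ of weighted degree at most $d$.

**Lemma 4.1 (Rounds act unipotently).** *After any prefix ending in $\sigma$, the following hold for the state $h\in\mathbb R^S$.*

1. *Reading a round $a$ applies a bijection $h\mapsto h\cdot a$ of $\mathbb R^S$ that does not depend on the prefix.*
2. *Reading a query $q$ gives logits $y_{q,v}(h)$, for fixed polynomials $y_{q,v}\in\mathcal P$.*
3. *The operators $(L_af)(h)=f(h\cdot a)$ preserve $\mathcal P$. With $X_a=L_a-\mathrm{Id}$, every product of more than $d$ operators $X_a$ vanishes on $\mathcal P$.*

(See proof in App. B.1.)

### 4.1 Scaling Laws for Depth

**Theorem 4.2 (Depth law).** *If $N_f\ge\Lambda w$, every perfect model satisfies*

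$$N_k\le\tfrac12(3^\Lambda-1)^2.$$

*This holds for all widths, head counts and real weights. It holds even if every key occurs exactly $N_k$ times, in a fixed cyclic order.* (See proof in App. B.2.)

For example, no two-layer model is perfect at 33 writes per key, and no three-layer model is perfect at 339. The same scale governs the signal on random inputs.

**Remark 4.3 (Mean-case depth law).** Let $N_f\ge\Lambda w$, and let the keys occur $N_k$ times each in a fixed cyclic order. After its first write, let the queried key receive independent uniform values from $\{v^+,v^-\}$, with all other values fixed. At depth $\Lambda$, the best squared correlation between the target and the logit gap of $v^+$ over $v^-$ is $\Theta(\min\{1,9^\Lambda/N_k\})$. (See proof in App. B.3.)

### 4.2 Scaling Laws for State Size

**Theorem 4.4 (Lower bound on state size).** *Let $N_f\ge\Lambda w$ and $3^\Lambda\le N_k$. Consider a model with arbitrary, possibly random, real weights and $b$-bit logits. If it answers each valid prompt with margin, with probability at least $3/4$, then*

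$$S=\Omega\!\left(\frac{\mathcal I}{b+3^\Lambda\log\mathcal I}\right).$$

**Proof sketch.** (Full proof in App. B.4.) By undoing rounds, every past logit becomes a polynomial in the final state. Lem. 4.1 bounds these polynomials in terms of the logits on short valid prompts, whatever the weights are. All of them can then be approximated from one summary of $O(S(b+3^\Lambda\log\mathcal I))$ bits. Decoding backwards shows that this summary carries $\Omega(\mathcal I)$ bits. ∎

Combining Thms. 3.2 and 4.4 gives the following law.

**Remark 4.5 (Unified overwriting law).** Let $w=2$, $V_k=N_f\ge2\Lambda$ and $\log_9N_k+6\le\Lambda\le\log_3N_k$. Fix any $b$ between $\log_2(8\ell)$ and $3^\Lambda\log_2\mathcal I$. Let $S^*$ be the least state size of a model with $b$-bit logits that answers every valid prompt with margin. Then

$$\Omega\!\left(\frac{N_fN_k\log V_v}{\log\mathcal I}\right)\ \le\ 3^\Lambda S^*\ \le\ O(N_fN_k\log V_v).$$

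For larger key vocabularies, the same bounds hold at success probability $3/4$, with $b$ a large constant times $3^\Lambda\log\mathcal I$.

### 4.3 Single-Head Scaling Laws

The circuit of Thm. 3.2 uses many small heads. Starting near depth $\log_6N_k$, and given enough keys, one head does almost as well.

**Theorem 4.6 (Single-head overwriting law).** *There is an absolute constant $c_0$ with the following property. Let $3^\Lambda\le N_k$ and $0<\delta<1$, and let $s$ be a power of two with*

$$c_0\,\frac{N_k\log^2(N_kV_v)}{3^\Lambda}\le s\le\min\{N_f,2^{\Lambda-7}\}.$$

*Then a single-head model with a random key embedding and $N,D=O(\sqrt{N_fs/\delta})$ answers each valid prompt with margin, with probability at least $1-\delta$. It has $O(3^\Lambda\log(N_fN_kV_v))$-bit logits.* (See proof in App. C.)

With the least admissible $s$ and constant $\delta$, this gives $ND=\tilde O(N_fN_k/3^\Lambda)$, which matches Thm. 4.4 up to polylogarithmic factors.

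## 5 Conclusions

Under overwriting, depth and state size in the simplified Mamba are not interchangeable. Below $\log_9N_k$ layers, no state size gives perfect recall. Above that depth, the state must pay for all $N_fN_k$ facts, including the stale ones, and each entry can supply about $3^\Lambda$ bits.

**Limitations.** The results concern expressivity without decay or nonlinear activations, and make no claim about training. Thm. 4.2 concerns perfect recall; its mean-case version bounds correlation rather than accuracy. We do not know whether the logit-range assumption in Thm. 4.4 can be removed, or whether one head attains the state law over its whole range. Finally, the state law counts real entries: the deeper circuits use fewer entries at higher precision.

## A Overwriting Circuits: Proofs

A *key feature* is a linear function of the residual vector that vanishes at value tokens. Unless stated otherwise, layers write to fresh residual coordinates, so earlier features remain available.

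### A.1 Two Building Blocks

**Products.** Let $f,g,z$ be vectors of key features. Take

$$U_t=f_t-f_{t-1},\qquad B_t=g_t+g_{t-1},\qquad C_t=z_t.$$

One of any two adjacent tokens is a value, so $U_tB_t^\top=f_tg_t^\top-f_{t-1}g_{t-1}^\top$. Hence $h_t=f_tg_t^\top$, and this *product head* outputs the key feature $f_t\langle g_t,z_t\rangle$. In particular, a head with one state entry multiplies three scalar key features.

**A peaked polynomial.** For odd $s$, let $T_s$ be the Chebyshev polynomial and put

$$J_s(u)=\left(\frac{T_s(\sqrt u)}{s\sqrt u}\right)^4.$$

This is a polynomial of degree $2s-2$ with $J_s(0)=1$. Since $|T_s(\sin\theta)|=|\sin s\theta|$,

$$0\le J_s(u)\le\min\{1,\ s^{-4}u^{-2}\}\qquad(0<u\le1).\tag{1}$$

For $u\ge1$ we have $T_s(\sqrt u)^4\le(4u)^{2s}\le e^{4su}$. Therefore

$$0\le e^{-4su}J_s(u)\le s^{-4}u^{-2}\qquad(u>0).\tag{2}$$

### A.2 Proof of Theorem 3.1

**Powers of the count.** Embed tokens as one-hot vectors. We claim that after $l$ layers there are key features $\phi^{(0)},\dots,\phi^{(d_l)}$ such that $\phi^{(i)}=c^ie_k$ at the $c$-th occurrence of key $k$. The embedding gives the case $l=0$.

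For the induction step, let $n=d_l$, let $\phi$ stack these features, and take

$$U_t=(\phi_t,\phi_{t-1}),\qquad B_t=\phi^{(0)}_t+\phi^{(n)}_{t-1},\qquad C_t=\phi^{(n)}_t.$$

Key tokens write only to the first half of the state, and value tokens only to the second. The output vanishes at value tokens. At the $c$-th occurrence of $k$ it consists of

$$c^n\sum_{j=1}^{c}j^i\,e_k\qquad\text{and}\qquad c^n\sum_{j=1}^{c-1}j^{i+n}\,e_k,\qquad 0\le i\le n.$$

The coefficients are polynomials in $c$ of exact degrees $n+i+1$ and $2n+i+1$. Together with the old features, every degree up to $3n+1=d_{l+1}$ occurs. Linear combinations give the monomials.

**Readout.** Let $Q(j,r)$ be any polynomial of degree at most $d_{\Lambda-1}$ in each variable. In the last layer, let $U_t$ be the value part of the one-hot embedding, and let $B_t=\phi_{t-1}$.

The query is occurrence $c=r+1$ of its key. Write $Q(j,c-1)=\sum_ij^iQ_i(c)$, and let $C_t=(Q_i(c)e_k)_i$, which is linear in $\phi_t$. The layer adds

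$$\sum_{j=1}^rQ(j,r)\,e_{v_j}\tag{3}$$

to the embedding coordinates, and hence to the logits. Key logits are at most 1. Taking $\Lambda=2$ and $Q=2j$ proves Rem. 3.3.

**Choice of weights.** Let $s$ be the least odd integer with $s\ge1.14\sqrt{N_k}$, and let $Q=2J_s((r-j)/N_k)$. For $\Lambda=\lceil\log_9N_k\rceil+3$, the degree is admissible:

$$2s-2\le2.28\sqrt{N_k}+2\le(9\sqrt{N_k}-1)/2\le d_{\Lambda-1}.$$

The target logit is at least 2. By (1), every other value has logit at most $2\cdot\frac{\pi^2}{6}N_k^2/s^4<2$. ∎

### A.3 Proof of Theorem 3.2

**Embeddings.** Hash the keys independently and uniformly into $K=\lceil N_f/\delta\rceil$ buckets. Embed each key by its bucket indicators $\chi_1,\dots,\chi_K$. With probability at least $1-\delta$, no other key of the prompt shares the query's bucket. If $V_k=N_f$, use one bucket per key instead. Embed the values as distinct vectors $\beta(v)\in\{\pm1\}^\ell$, in separate coordinates.

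Let $m=3^{\Lambda-5}\ge3\sqrt{N_k}$, and let $s$ be the least odd integer with $sm\ge8N_k$. Then $s=O(N_k/3^\Lambda)$ and $2s-2\le9m$.

**Polynomial decay.** Let $\nu=\min\{m,3^{\lceil\log_3\Lambda\rceil}\}$, and define

$$\omega_\pm(j)=\Bigg(\sum_{i=0}^{9\nu}\frac{(\pm\nu j/N_k)^i}{i!}\Bigg)^{m/\nu}.$$

For $0\le j\le N_k$, Taylor's theorem shows that the inner sum equals $e^{\pm\nu j/N_k}$ up to relative error $e^\nu(e/9)^{9\nu}\le e^{-9\nu}$. Either $\nu=m$ or $\nu\ge\Lambda$, so $(m/\nu)e^{-9\nu}\le10^{-3}$. For $1\le j\le r\le N_k$ it follows that

$$0.9\,e^{-4su}\le\omega_+(j)\,\omega_-(r)\le1.1\,e^{-4su},\qquad u=\frac{m(r-j)}{4sN_k}.$$

Set $Q(j,r)=\omega_+(j)\,\omega_-(r)\,J_s(u)$. By (2),

$$0.9\le Q(r,r)\le1.1,\qquad\sum_{j<r}|Q(j,r)|\le1.1\cdot\frac{\pi^2}6\cdot\frac{16N_k^2}{(sm)^2}<\frac12.\tag{4}$$

Expand $J_s(u)=\sum_{a=0}^{2s-2}j^a\kappa_a(r)$, where each $\kappa_a$ has degree at most $2s-2$.

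**Layers.** Every head has one state entry. The key feature $1$ is available as $\sum_i\chi_i$.

- Layer 1 has $K$ heads with $U=B=C=\chi_i$. Their outputs sum to the count $c$ of the current bucket.
- The next $\Lambda-3=\log_3(9m)$ layers use product heads. They compute $c^a$ for $a\le\max\{2s-2,9\nu\}$, with $c^a$ ready after $\lceil\log_3a\rceil$ of these layers. The inner sums of $\omega_+(c)$ and $\omega_-(c-1)$ are ready after $\log_3(9\nu)$ layers, and are then cubed $\log_3(m/\nu)$ times. This takes $O(s+\Lambda)$ heads in total.
- Layer $\Lambda-1$ computes $f_{i,a}=\chi_i\,\omega_+(c)\,c^a$ and $g_{i,a}=\chi_i\,\omega_-(c-1)\,\kappa_a(c-1)$, using $O(Ks)$ product heads.
- Layer $\Lambda$ has a head for each $i$, each $a$ and each value coordinate. Here $U_t$ is that coordinate at time $t$, $B_t$ is $f_{i,a}$ at time $t-1$, and $C_t$ is $g_{i,a}$ at time $t$. The head adds five times its output to that value coordinate.

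Thus $S=O(Ks\ell+\Lambda)$, as claimed.

**Correctness.** If the query's bucket has no collision, the value coordinates at the query equal $5\sum_jQ(j,r)\beta(v_j)$. By (4), each coordinate has the sign of the corresponding coordinate of $\beta(v_r)$, and magnitude in $[2,8]$. So the target logit lies in $[2\ell,8\ell]$ and exceeds every other value logit by at least 4. All value logits lie in $[-8\ell,8\ell]$, and key logits are 0 or 1.

With collisions, $j$ and $r$ are still at most $N_fN_k$. Then $|\omega_\pm|\le(1+\nu N_f)^{9m}$ and $J_s(u)\le(4+4u)^{2s}$. Since $\nu\le m\le N_k$ and $s=O(m)$, all logits are at most $\mathcal I^{O(3^\Lambda)}$ in magnitude. ∎

## B Overwriting Scaling Laws: Proofs

### B.1 Proof of Lemma 4.1

Let the prefix end at time $t$, and fix the string that follows it. Write $h^l_\tau$ for the state of layer $l$ at time $\tau$. We prove the following by induction on $l$:

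> At each time $\tau>t-W+l(w-1)$, the output of layer $l$ is a polynomial in $h^1_t,\dots,h^l_t$ of weighted degree at most $d_l$. The polynomial depends on $\tau-t$ but not on the prefix.

For $l=0$, the tokens at these times are fixed, so their embeddings are constants.

For $l\ge1$, the induction hypothesis covers the convolution window of every such $\tau$. So $U_\tau,B_\tau,C_\tau$ have weighted degree at most $d_{l-1}$ and involve only lower layers. The difference $h^l_\tau-h^l_t$ is, up to sign, the sum of $UB^\top$ over the times in $(t,\tau]$ or $(\tau,t]$. These times all lie in the stated range, because $l(w-1)\le W$. Hence

$$h^l_\tau=h^l_t+\big(\text{a polynomial in }h^1_t,\dots,h^{l-1}_t\text{ of weighted degree at most }2d_{l-1}\big).\tag{5}$$

The output therefore has weighted degree at most $(2d_{l-1}+1)+d_{l-1}=d_l$. This completes the induction and proves part 2.

The map (5) is triangular, so it is a bijection, which proves part 1. It adds to each variable only terms of strictly smaller weight. Thus $X_a$ lowers the weighted degree and annihilates constants, which proves part 3. ∎

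For a word $u=a_1\cdots a_r$ of rounds, put $L_u=L_{a_1}\cdots L_{a_r}$. Then $f(h\cdot u)=(L_uf)(h)$.

### B.2 Proof of Theorem 4.2

Fix a key $q$ and two values $v^\pm$. Let $\sigma$ write fixed values to $N_f-1$ other keys, so its length is $2(N_f-1)\ge W$. Define the rounds $a_\pm=q\,v^\pm\sigma$. Let $h_0$ be the state after one round $a_+$, and put

$$R=N_k-1,\qquad F=y_{q,v^+}-y_{q,v^-}\in\mathcal P.$$

For $u\in\{a_+,a_-\}^R$, perfect recall means that $F(h_0\cdot u)$ is positive if $u$ ends in $a_+$, and negative otherwise.

**An extremal prompt.** Choose $u=u_1\cdots u_R$ maximizing $|F(h_0\cdot u)|$, and call the maximum $F_{\max}>0$. Assume $F(h_0\cdot u)=F_{\max}$. In the other case, use $-F$ and append $a_+$ instead of $a_-$ below.

For $z\in\{0,1\}^R$, delete the rounds $u_j$ with $z_j=1$, and append one round $a_-$ for each deletion. Every key still occurs in exactly $N_k$ facts. The resulting logit gap is

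$$\varphi(z)=\Bigg[\prod_{j=1}^R\big(\mathrm{Id}+(1-z_j)X_{u_j}\big)\prod_{j=1}^R\big(\mathrm{Id}+z_jX_{a_-}\big)F\Bigg](h_0).$$

By Lem. 4.1, $\varphi$ has degree at most $d$ in $z$. Moreover, $|\varphi|\le F_{\max}$ on the cube, $\varphi(0)=F_{\max}$, and $\varphi(z)<0$ for $z\ne0$.

**Symmetrization.** Let $g(\theta)$ be the mean of $\varphi$ when the $z_j$ are independent Bernoulli$(\theta)$ variables. Then $g$ has degree at most $d$, satisfies $|g|\le F_{\max}$ on $[0,1]$, and

$$g'(0)=\sum_{j=1}^R\big(\varphi(e_j)-\varphi(0)\big)<-RF_{\max}.$$

Markov's inequality [17] states that $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$. So $R<2d^2$, which gives $N_k\le2d^2$. ∎

### B.3 Proof of Remark 4.3

Keep the notation of App. B.2. Let the rounds have independent uniform signs $\epsilon_1,\dots,\epsilon_R$, and let $Y$ be the logit gap.

**Upper bound on the correlation.** Put $\bar L=(L_{a_+}+L_{a_-})/2$ and $\Delta=(X_{a_+}-X_{a_-})/2$. Then

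$$p(j):=\mathbb E[Y\epsilon_j]=\big(\bar L^{\,j-1}\Delta\,\bar L^{\,R-j}F\big)(h_0).$$

Expanding $\bar L^n=\sum_i\binom ni(\bar L-\mathrm{Id})^i$ and using Lem. 4.1 shows that $p$ is a polynomial of degree at most $d-1$.

The polynomials $\pi_0,\dots,\pi_{R-1}$ that are orthonormal for counting measure on $\{1,\dots,R\}$ are the discrete Chebyshev polynomials [18, §2.8]. They satisfy

$$\pi_i(R)^2=\frac{2i+1}R\prod_{n=1}^i\frac{R-n}{R+n}\le\frac{2i+1}R.$$

The Cauchy–Schwarz and Bessel inequalities now give

$$p(R)^2\le\frac{d^2}R\sum_jp(j)^2\le\frac{d^2}R\operatorname{Var}Y.$$

So the squared correlation is at most $d^2/(N_k-1)$.

**A matching circuit.** Use (3) with $Q=J_s((r-j)/N_k)$, where $s=\Omega(3^\Lambda)$ is the largest odd integer with $2s-2\le d_{\Lambda-1}$. By (1), the squared correlation is

$$\Bigg(\sum_{i=0}^{R-1}J_s(i/N_k)^2\Bigg)^{-1}\ge\frac1{1+2N_k/s^2}.\qquad∎$$

### B.4 Proof of Theorem 4.4

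We may assume $S\le\mathcal I$. Let $\sigma$ write fixed values to $\lceil W/2\rceil\le N_f/2$ keys. With $n=N_f-\lceil W/2\rceil$ further keys, use only rounds of the form $k_1v_1\cdots k_nv_n\sigma$.

Let $h_0$ be the state after one fixed round, and let $R=N_k-1\ge d$. Draw rounds $a_1,\dots,a_R$ with independent uniform values $v_{r,i}$, and put $h_r=h_0\cdot a_1\cdots a_r$. Let $\delta_{r,i}$ be the probability that the query $k_i$, asked after round $r$, is not answered with margin. By averaging, we can fix the weights so that the mean of the $\delta_{r,i}$ is at most $1/4$.

**Step 1: Past logits are bounded polynomials of the final state.** Define the finite set

$$\mathcal T=\{L_u^{-1}y_{k_i,v}\ :\ u\text{ a word of at most }R\text{ rounds},\ i\le n,\ v\text{ a value}\}\subset\mathcal P.$$

For $f=L_u^{-1}y\in\mathcal T$ we have $f(h_R)=(L_{a_1}\cdots L_{a_R}L_u^{-1}y)(h_0)$. This operator has at most $2R$ factors, each of the form $\mathrm{Id}+X_a$ or $\sum_j(-X_a)^j$. By Lem. 4.1 it expands into at most $\binom{2R+d}d\le(2R+1)^d$ signed products, each of at most $d$ operators $X_a$.

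Substitute $X_a=L_a-\mathrm{Id}$ in one such product. Its contribution becomes a signed sum of at most $2^d$ logits, each taken after at most $d\le R$ rounds beyond $h_0$. These prompts are valid. Hence, for every $f\in\mathcal T$ and every possible $h_R$,

$$|f(h_R)|\le A:=2^b(4R+2)^d.$$

**Step 2: A short summary approximates all of them.** Among the bases of $\operatorname{span}\mathcal T$ contained in $\mathcal T$, choose one, $f_1,\dots,f_M$, of largest absolute determinant in some fixed coordinates. This is a barycentric spanner [19]: by Cramer's rule, every $f\in\mathcal T$ is a combination of the $f_j$ with coefficients in $[-1,1]$. Also $M\le\dim\mathcal P\le(S+1)^d$. Define

$$Z(h)=\big(\lfloor2Mf_j(h)\rfloor\big)_{j\le M}.$$

If $Z(h)=Z(h')$, then $|f(h)-f(h')|<1/2$ for every $f\in\mathcal T$.

By Step 1, $Z(h_R)$ is determined by the signs at $h_R$ of the polynomials $2Mf_j-z$, for integers $|z|\le2MA$. There are $m\le5M^2A$ of them, each of degree at most $d$.

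Warren's bound, in the form given in [20], says that $m\ge S$ polynomials of degree at most $d$ in $S$ variables realize at most $(8edm/S)^S$ sign vectors in $\{-,0,+\}^m$. If $m<S$, there are at most $3^S$. In both cases $Z=Z(h_R)$ takes at most $(8edm)^S$ values, so its entropy satisfies

$$\mathbb H(Z)=O\big(S(b+3^\Lambda\log\mathcal I)\big).\tag{6}$$

**Step 3: Decoding backwards.** For each value of $Z$, fix a state $\tilde h$ that attains it. Given $Z$ and $u=a_{r+1}\cdots a_R$, estimate $v_{r,i}$ by the value $v$ that maximizes $(L_u^{-1}y_{k_i,v})(\tilde h)$. By Step 2, this number differs by less than $1/2$ from

$$(L_u^{-1}y_{k_i,v})(h_R)=y_{k_i,v}(h_r).$$

So the estimate is wrong with probability at most $\delta_{r,i}$.

Let $\eta(x)=H_2(x)+x\log_2(V_v-1)$, where $H_2$ is the binary entropy. This function is concave, and increasing on $[0,1/2]$. The chain rule and Fano's inequality give

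$$\mathbb H(a_1,\dots,a_R\mid Z)\le\sum_{r,i}\mathbb H(v_{r,i}\mid Z,a_{r+1},\dots,a_R)\le nR\,\eta(1/4).$$

Since $H_2(1/4)<0.812$, we have $\eta(1/4)\le\frac56\log_2V_v$ for all $V_v\ge2$. With $n\ge N_f/2$ and $R\ge N_k/2$, this yields

$$\mathbb H(Z)\ge\tfrac16nR\log_2V_v\ge\mathcal I/24.$$

Comparing with (6) proves the theorem. ∎

## C Single-Head Overwriting Circuit: Proof of Theorem 4.6

One product head can only double a family of powers, so the exponents it generates have gaps. As in Newman's inequality for Müntz polynomials [17], what matters for us is the sum of the exponents.

**Embeddings.** Put $K=N_f/\delta$. Hash the keys independently and uniformly into a grid with $\lceil\sqrt{K/s}\rceil$ rows and $\lceil\sqrt{Ks}\rceil$ columns. With probability at least $1-\delta$, no other key of the prompt shares the query's cell.

Embed a key as $(e_{\rm row},e_{\rm col})$. Identify the values with $1,\dots,V_v$, and embed $v$ as $(2v,-v^2)$ in separate coordinates. One further coordinate equals 1 on all tokens. It shifts all logits equally, and we ignore this shift.

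**Powers.** Layer 1 uses $U=e_{\rm row}$ and $B=C=e_{\rm col}$, and returns the counts of all cells in the current column. Layer 2 is a product head that takes the inner product of these counts with $e_{\rm row}$. This gives the count $c$ of the current cell, and hence the key feature $z=N_k+c$.

Let $\lambda=\Lambda-7$. The next $\lambda$ layers, indexed by $0\le l<\lambda$, are product heads that multiply a vector by $(z^{3^l})^2$. Each is applied to $z^{3^l}$, producing $z^{3^{l+1}}$. The last $\log_2s$ of them are also applied to all features $z^ne_{\rm row}$ obtained so far, starting from $e_{\rm row}$.

We obtain $\psi=(z^ne_{\rm row})_{n\in\mathcal N}$, where $\mathcal N$ is the set of subset sums of $\{2\cdot3^l:\lambda-\log_2s\le l<\lambda\}$. This set has $s$ elements, has maximum $n^*<3^\lambda$, and is symmetric under $n\mapsto n^*-n$. Its sum is $sn^*/2\ge s3^{\lambda-1}$.

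**The filter.** Let $\varepsilon=1/(6N_kV_v^2)$ and $\alpha=2N_k\ln(1/\varepsilon)>n^*$. For distinct nonnegative exponents, the Müntz formula [17] gives the $L^2[0,1]$ distance from $x^\gamma$ to $\operatorname{span}\{x^{\gamma_i}\}$ as

$$\frac1{\sqrt{2\gamma+1}}\prod_i\frac{|\gamma-\gamma_i|}{\gamma+\gamma_i+1}.$$

Apply it to $\alpha x^{\alpha-1}$ and the powers $x^{n-1}$ with $n\in\mathcal N\setminus\{0\}$. Integrating from 0 and using Cauchy–Schwarz gives $p(x)=\sum_{n\in\mathcal N}\kappa_nx^n$ with

$$\max_{[0,1]}|p(x)-x^\alpha|\le\sqrt\alpha\,\exp(-s3^{\lambda-1}/\alpha)\le\varepsilon^3,$$

where the last inequality holds when $c_0$ is large enough.

For $j\le r\le N_k$, put $x_j=(N_k+j)/(N_k+r+1)$. This is the ratio of $z$ at write $j$ to $z$ at the query. We have $x_r^\alpha\ge\varepsilon^2$, and $(x_j/x_r)^\alpha\le\varepsilon$ for $j<r$. Hence

$$p(x_r)\ge\varepsilon^2/2,\qquad|p(x_j)|\le3\varepsilon\,p(x_r)\quad(j<r).\tag{7}$$

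**The last five layers.**

- One layer computes the running sum $Y_t$ of the vectors $v\,e_{\rm col}$ over all completed facts. It takes $U_t$ to be $e_{\rm col}$ at time $t-1$, $B_t$ to be the value at time $t$, and $C_t=1$.
- Two layers take $U_t=\psi_{t-1}$ and $C_t=e_{\rm col}$. The first has $B_t=Y_t-Y_{t-1}$, and the second has $B_t$ equal to $e_{\rm col}$ at time $t-1$. For every cell of the current column and every $n\in\mathcal N$, they return the key features $\sum_jv_j(N_k+j)^n$ and $\sum_j(N_k+j)^n$.
- Two product layers take the inner products of these two vectors with $(\kappa_nz^{n^*-n}e_{\rm row})_n$, which is linear in $\psi$ by the symmetry of $\mathcal N$. They write the results, times $12/\varepsilon^2$, to the two value coordinates.

**Correctness.** Without a collision, the logit of the value $v$ is

$$\frac{12z^{n^*}}{\varepsilon^2}\sum_{j=1}^rp(x_j)\big(v_j^2-(v-v_j)^2\big).$$

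Consider this sum for $v=v_r$, and also its excess over the sum for any other $v$. In each, the term $j=r$ contributes at least $p(x_r)$. By (7), the stale terms contribute at most $3\varepsilon N_kV_v^2\,p(x_r)=p(x_r)/2$ in magnitude. So the target logit is at least 3 and exceeds every other value logit by at least 3. Key logits are at most 2, so the answer has margin.

Even with collisions, the ratios $x_j$ lie in $[0,1]$, where $|p|\le2$, and the counts are at most $N_fN_k+1$. This gives the stated logit range.

**Dimensions.** The depth is $2+\lambda+5=\Lambda$. Since $s\le K$, every vector above has dimension $O(\sqrt{Ks})$. The residual stream holds a constant number of them and $O(\Lambda)$ scalars. Finally, $3^\Lambda\le N_k$ and the lower bound on $s$ give $\Lambda=O(\sqrt s)$. Hence $N,D=O(\sqrt{Ks})$. ∎
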